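# Minimax Regret for Discounted Reinforcement Learning of Noisy Mechanical Systems in Continuous Time and Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous time, policy improvement needs the input coupling of a system but not its drift. This work determines how much reward is nevertheless lost because the drift is unknown. We consider a continuously observed mechanical system with $d$ periodic position coordinates, linear friction, and noise acting only on the velocity. The unknown is a position-dependent force, whose deviation from a nominal force is merely bounded ($s=0$) or $s$-Hölder ($0<s\le1$). Everything else is known, including a nonzero constant input coupling, a bounded nonconstant state reward, and a regular strongly convex action penalty. Regret is the accumulated negative advantage in the discounted problem.

For $d\ge2$, we prove that the minimax regret up to time $T$ has exact order $T^{(d-1)/(d+2s)}$. For $d=1$, it is $O(\ln^2T)$, even for discontinuous forces, and we find the exact coefficient of $\ln^2T$ in the local minimax sense. This coefficient is an explicit integral over the states of zero velocity. For the noisy swing-up pendulum, it is positive for all discount factors outside a discrete set. The results rest on one estimate: a force error affects the optimal policy only through its $H^{-1/2}$ norm.

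**Keywords:** reinforcement learning, continuous time, continuous space, discounting, unknown drift, minimax regret, degenerate noise, velocity averaging, swing-up pendulum

## 1 Introduction

Machine learning, adaptive control and statistics all ask how much an agent must know about its environment in order to act well. In reinforcement learning (RL), the answer is measured by *regret*, the reward lost while learning.

For RL in continuous time and space (CTS) [7], Lee and Sutton [11] emphasized a level of knowledge between model-based and model-free. If the dynamics is the sum of a drift and an input coupling, then the greedy action depends only on the coupling and the value gradient. They combined these into a *C-function*, designed policy iteration methods that do not use the drift, and tested them on a swing-up pendulum. Their analysis assumes exact policy evaluation at every state. It leaves open what the unknown drift costs an agent that has only one noisy trajectory.

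Logarithmic regret in continuous time is known for problems with finitely many unknown parameters [1, 2]; see also [3]. Polynomial upper bounds for broader classes appear in [6, 10]. Mou [15, 16] showed that ellipticity, that is, noise in every state coordinate, makes value gradients easier to learn. A mechanical system is not elliptic, since random forces act on its velocity and not on its position. We know of no earlier matching regret bounds for such a system with a nonparametric unknown force.

In this work, we obtain such bounds for the discounted problem of Section 2, in which the unknown force depends on position only. We show that the C-function is half a derivative less sensitive than the force from which it is computed. Under Assumptions 1 and 2 below, this yields the minimax rate for $d\ge2$ and the exact local coefficient of $\ln^2T$ for $d=1$. The lower bounds hold for all learners. The upper bounds are attained without deliberate exploration, by a learner that estimates the force and solves the resulting control problem. We do not address computational cost or the noise-free case.

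Several ideas come from elsewhere. The gain of half a derivative is a form of velocity averaging [5, 9], which we combine with a paraproduct decomposition [4] to allow rough forces. A related logarithm appears in density estimation from differentiable paths [17]. Our estimator uses the classical device of stopping at a prescribed amount of information [12]. The lower bounds adapt the van Trees inequality [8], which was applied to linear-quadratic regret in [18]. All proofs are in the appendices.

## 2 RL Problem Formulation for Mechanical Systems in CTS

The state is $x=(q,p)\in\mathcal X\doteq\mathbb T\times\mathbb R^d$, where $\mathbb T\doteq(\mathbb R/L\mathbb Z)^d$. The action space $\mathcal U\subset\mathbb R^m$ is compact and convex. From a fixed initial state, $X_t=(q_t,p_t)$ evolves by

$$dq_t=p_t\,dt,\qquad dp_t=\big(-\varrho p_t+b(q_t)+FU_t\big)dt+\sqrt{2\nu}\,dW_t. \tag{1}$$

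Here $\varrho,\nu>0$, $F\in\mathbb R^{d\times m}$, and $W$ is a Brownian motion. Underactuation ($m<d$) is allowed. The force $b:\mathbb T\to\mathbb R^d$ is bounded and Borel, and it is the only unknown.

The reward is $R(x,u)=R_0(x)-S(u)$, with $R_0$ bounded and continuous and $S$ continuous and strongly convex. For a discount factor $\gamma=e^{-\alpha}\in(0,1)$, the return is $G_t\doteq\int_t^\infty\gamma^{r-t}R(X_r,U_r)\,dr$. Let

$$S^*(c)\doteq\max_{u\in\mathcal U}\big(c\cdot u-S(u)\big).$$

The maximizer $\sigma(c)=\nabla S^*(c)$ is Lipschitz. The optimal value function $v_b$ is the bounded solution, in the sense of Appendix A, of

$$\alpha v=p\cdot\nabla_qv+(b-\varrho p)\cdot\nabla_pv+\nu\Delta_pv+R_0+S^*(F^{\mathsf T}\nabla_pv). \tag{2}$$

The optimal C-function, policy and advantage function are

$$c_b\doteq F^{\mathsf T}\nabla_pv_b,\qquad \pi_b\doteq\sigma(c_b),\qquad a_b(x,u)\doteq c_b(x)\cdot u-S(u)-S^*(c_b(x))\le0.$$

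A *learner* chooses $U_t$ as a progressively measurable function of the observed trajectory and an independent random seed. The law of (1) is then defined by Girsanov's theorem. The regret is

$$\mathrm{Reg}_b(T)\doteq-\mathbb E\int_0^Ta_b(X_t,U_t)\,dt=\alpha\int_0^T\mathbb E\big[v_b(X_t)-G_t\big]dt+O(1),$$

where the second equality follows from Itô's formula.

Let $\|g\|_{(0)}\doteq\sup|g|$. For $0<s\le1$, let $\|g\|_{(s)}$ be the sum of $\sup|g|$ and the $s$-Hölder seminorm. Fix a bounded Borel nominal force $b_0$, possibly zero, and a radius $\varepsilon>0$, not necessarily small. The minimax regret is

$$\mathcal M_\varepsilon(T)\doteq\inf_{\text{learners}}\ \sup_{\|b-b_0\|_{(s)}\le\varepsilon}\mathrm{Reg}_b(T).$$

We write $v_0,c_0,\pi_0$ for $v_{b_0},c_{b_0},\pi_{b_0}$. We also put $\langle y\rangle\doteq(1+|y|^2)^{1/2}$ and $\chi(p)\doteq\langle p\rangle^{-d}$. With $e_k(q)\doteq L^{-d/2}e^{ik\cdot q}$ for $k\in(2\pi/L)\mathbb Z^d$, the $H^{-1/2}$ norm is

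$$\|g\|_-^2\doteq\sum_k\langle k\rangle^{-1}\big|(g,e_k)_{L^2}\big|^2 .$$

## 3 Learning with an Unknown Force

The learner can observe

$$dY_t\doteq dp_t+\big(\varrho p_t-b_0(q_t)-FU_t\big)dt=(b-b_0)(q_t)\,dt+\sqrt{2\nu}\,dW_t .$$

Algorithm 1 averages this signal over small cells. Each cell is observed for at most a prescribed amount of time, which avoids dividing by a random quantity.

> **Algorithm 1: Greedy Learning with Occupation Quotas**
>
> **Initialize:** $\eta\in(0,1/8]$, a smooth function $\underline\rho>0$ on $\mathbb T$, and a Hilbert norm equivalent to $\|\cdot\|_-$. Follow $\pi_0$ until time $2$.
>
> **At each time** $t=t_i\doteq2(1+\eta)^i$, $i=0,1,\dots$:
>
> 1. **Force estimation.** Divide $\mathbb T$ into $M^d$ equal cubes $I_j$, where $M=\lceil t^{1/(d+2s)}\rceil$. Let $n_j=t\int_{I_j}\underline\rho$, and let $\tau_j$ be the first time $r$ at which $\int_1^r1_{I_j}(q_u)\,du=n_j$. Set
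> $$\hat g=\sum_j\frac{1_{I_j}}{n_j}\int_1^{t\wedge\tau_j}1_{I_j}(q_r)\,dY_r .$$
> 2. **Projection.** In the chosen norm, project $\hat g$ onto the compact convex set $\{\|g\|_{(s)}\le\varepsilon\}$. Add $b_0$ to obtain $\hat b_i$.
> 3. **Policy update.** Follow $\pi_{\hat b_i}$ until time $t_{i+1}$.

**Assumption 1.** *(Regular penalty) $\sigma$ is $C^2$, and $D\sigma(c)$ is positive definite for every $c$.*

**Assumption 2.** *(Nontrivial task) $F\neq0$, and $R_0$ is not constant.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $b_0$, $s\in[0,1]$ and $\varepsilon>0$. There are constants $C,c>0$ for which the following hold.*

- **(P1)** *For all forces $b,b'$ in the class, $\|\chi\,(c_{b'}-c_b)\|_{L^2(\mathcal X)}\le C\|b'-b\|_-$.*
- **(P2)** *Run Algorithm 1 with $\eta=1/8$, a sufficiently small constant $\underline\rho$, and the norm $\|\cdot\|_-$. For every $b$ in the class and every $T\ge2$,*
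$$\mathrm{Reg}_b(T)\le\begin{cases}C\ln^2T,&d=1,\\ C\,T^{(d-1)/(d+2s)},&d\ge2.\end{cases}$$
- **(P3)** *If $d\ge2$, then $\mathcal M_\varepsilon(T)\ge c\,T^{(d-1)/(d+2s)}$ for all large $T$.*

For $s=0$, each cell receives only a bounded amount of observation time, however large $t$ is. The regret is still sublinear, because (P1) allows the errors of different cells to average out.

## 4 Extension to the Exact Regret Constant

Under the force $b_0$ and the policy $\pi_0$, the state has a continuous positive invariant density $\mu_0$ (Lemma 2). Let $\bar\mu_0(q)\doteq\int\mu_0(q,p)\,dp$. For $d=1$, define

$$K(b_0)\doteq\frac12\int_{\mathbb T}c_0(q,0)^{\mathsf T}\,D\sigma\big(c_0(q,0)\big)\,c_0(q,0)\;\frac{\mu_0(q,0)}{\bar\mu_0(q)}\,dq. \tag{3}$$

**Theorem 2.** *Let $d=1$, let Assumptions 1 and 2 hold, and fix $b_0$ and $s\in[0,1]$. For every $\varepsilon>0$,*

$$\liminf_{T\to\infty}\frac{\mathcal M_\varepsilon(T)}{\ln^2T}\ge\frac{K(b_0)}{1+2s}.$$

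*This bound is locally sharp:*

$$\lim_{\varepsilon\to0}\ \limsup_{T\to\infty}\frac{\mathcal M_\varepsilon(T)}{\ln^2T}=\frac{K(b_0)}{1+2s}.$$

The constant involves the C-function only at zero velocity. A moving system averages out the fine details of the force, and this averaging is weakest at turning points.

## 5 Example: Application to a Swing-up Pendulum Task

Add torque noise to the pendulum of [7, 11]. Then $d=m=1$, $L=2\pi$, $F=1$, and

$$b_0(q)=9.81\sin q,\qquad R_0=100\cos q,\qquad \sigma(c)=5\tanh(c/5).$$

Both assumptions hold. By (P2), an arbitrary bounded error in the torque profile costs only $O(\ln^2T)$. The next result gives conditions under which this order is attained.

**Theorem 3.** *In the setting of Theorem 2, suppose that $R_0$ is a $C^1$ function of $q$ alone and that $\sigma$ is real analytic. Then $K(b_0)>0$ for all $\gamma$ outside a discrete subset of $(0,1)$. For each such $\gamma$, $\mathcal M_\varepsilon(T)=\Theta(\ln^2T)$ for all $\varepsilon>0$ and $s\in[0,1]$.*

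For the pendulum at these discount factors, knowing that the torque error is Lipschitz therefore leaves the order of the regret unchanged. It divides the local constant by exactly three.

## Appendix A: Equations and Densities

Rescaling time, length and the reward rate gives $\varrho=\nu=1$. This changes $L$ but preserves the regret and (3), so we assume it from now on.

Let $B\doteq\sup|b_0|+\max(\varepsilon,1)+\max_{\mathcal U}|Fu|+2$. A *forced process* solves $dq=p\,dt$, $dp=(-p+\beta_t)dt+\sqrt2\,dW$ with $\beta$ progressively measurable and $|\beta|\le B$. Its velocity differs from an Ornstein–Uhlenbeck process by at most $B$. All moments of $p_t$ are therefore bounded uniformly in $t$. Constants $C,c$ may depend on $B$ and the known data, but not on $\beta$.

Put $\mathcal L\doteq p\cdot\nabla_q-p\cdot\nabla_p+\Delta_p$ and $\mathcal G_\lambda\doteq\int_0^\infty e^{-\lambda t}e^{t\mathcal L}dt$. The kernel $\Theta_t(x,y)$ of $e^{t\mathcal L}$ is a periodized Gaussian. For $t\le1$, its position and velocity scales are $t^{3/2}$ and $t^{1/2}$. A derivative in the initial velocity costs a factor $t^{-1/2}$, and any other spatial derivative costs at most $t^{-3/2}$.

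Integration in $t$ gives the following facts for bounded Borel $h$ and $\lambda\ge1$:

- $\|\nabla_p\mathcal G_\lambda h\|_\infty\le C\lambda^{-1/2}\|h\|_\infty$.
- $\mathcal G_\lambda h$ is Hölder in $q$ of every order below $2/3$.
- $\nabla_p\mathcal G_\lambda h$ is Hölder in $p$ of every order below $1$, and in $q$ of every order below $1/3$.

Define

$$\|v\|_\star\doteq\|v\|_\infty+\|\nabla_pv\|_\infty+\sup_p[v(\cdot,p)]_{0.6}+\sup_q[\nabla_pv(q,\cdot)]_{0.8},$$

where brackets denote Hölder seminorms. Then $\|\mathcal G_\lambda h\|_\star\le C\|h\|_\infty$.

A bounded $v$ *solves* $(\alpha-\mathcal L)v=h$ if $v=\mathcal G_\lambda(h+(\lambda-\alpha)v)$. This notion does not depend on $\lambda$. Itô's formula holds for such $v$ along forced processes. Indeed, approximate the source boundedly and almost everywhere by smooth functions, and use the fact that $X_t$ has a density for $t>0$.

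**Lemma 1.** *Let $\mathfrak h(x,y)$ be Borel and $B$-Lipschitz in $y$, with $\mathfrak h(\cdot,0)$ bounded. Then $(\alpha-\mathcal L)v=\mathfrak h(\cdot,\nabla_pv)$ has a unique solution with $v$ and $\nabla_pv$ bounded, and $\|v\|_\star\le C\|\mathfrak h(\cdot,0)\|_\infty$. For smooth $\varphi(q)$, the Fejér means in $q$ of $\varphi v$ converge to $\varphi v$ in $\|\cdot\|_\star$.*

*Proof.* For large $\lambda$ and bounded $f$, the gradient bound makes $v\mapsto\mathcal G_\lambda(\mathfrak h(\cdot,\nabla_pv)+(\lambda-\alpha)f)$ a contraction. Call its fixed point $v(f)$.

A difference $\mathfrak h(\cdot,\nabla_pv)-\mathfrak h(\cdot,\nabla_pv')$ has the form $\beta\cdot\nabla_p(v-v')$ with $|\beta|\le B$. By Itô's formula, $f\mapsto v(f)$ therefore contracts the supremum norm by the factor $1-\alpha/\lambda$. Its fixed point is the solution.

Itô's formula also gives $\|v\|_\infty\le\|\mathfrak h(\cdot,0)\|_\infty/\alpha$. The estimates for $\mathcal G_\lambda$ then bound $\nabla_pv$ and $\|v\|_\star$. The last assertion follows by interpolating uniform convergence with the stronger Hölder bounds above. ∎

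Lemma 1 constructs $v_b$, and Itô's formula verifies that $\pi_b$ is optimal. For Borel $\beta(x)$ with $|\beta|\le B$, the lemma also defines $\mathcal G_\alpha^\beta\doteq(\alpha-\mathcal L-\beta\cdot\nabla_p)^{-1}$. We write $\beta_0\doteq b_0+F\pi_0$.

**Lemma 2.** *For a forced process and $t\ge r+1$, let $\rho_{r,t}$ be the conditional density of $X_t$ given $\mathcal F_r$.*

*(a) These densities are uniformly $1/4$-Hölder, and*

$$\rho_{r,t}(q,p)\le Ce^{-c|p-e^{r-t}p_r|^2}\le C'\langle e^{r-t}p_r\rangle^{2d}\chi(p)^2 .$$

*(b) If $t\le r+2$ and $|p_r|,|p|\le\bar p$, then $\rho_{r,t}(q,p)\ge c(\bar p)>0$.*

*(c) The force $\beta_0$ has a unique invariant density $\mu_0$. It is Hölder, positive, and at most $Ce^{-c|p|^2}$. Given $\eta,\bar p>0$, there are an integer $\ell\ge1$ and $\delta>0$ such that $|\rho_{r,t}-\mu_0|\le\eta\chi^2$ whenever*

$$t\ge r+\ell,\qquad e^{r-t+\ell}|p_r|\le\bar p,\qquad\mathbb E\Big[\int_{t-\ell}^t|\beta_u-\beta_0(X_u)|^2du\,\Big|\,\mathcal F_r\Big]\le\delta .$$

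*Proof.* (a) For boundedness and Hölder continuity, conditioning reduces the claim to $r=0$ and $t=1$. Duhamel's formula gives

$$\rho_{0,1}(y)=\Theta_1(X_0,y)+\int_0^1\mathbb E\big[\beta_u\cdot\nabla_p\Theta_{1-u}(X_u,y)\big]du .$$

For $u\le1/2$, the integrand is bounded and Lipschitz in $y$. For $u\ge1/2$, Girsanov's theorem and Hölder's inequality give $\mathbb E|f(X_u)|\le C_a\|f\|_{L^a}$ for every $a>1$. The $L^a$ norm of $\nabla_p\Theta_\tau(\cdot,y)$ is at most $C\tau^{-1/2-2d(1-1/a)}$. Taking a $1/4$-Hölder quotient in $y$ costs a further $\tau^{-3/8}$. Both bounds are integrable when $a$ is close to $1$.

For general $r,t$, the unit ball around $(q,p)$ has conditional probability at most $Ce^{-c|p-e^{r-t}p_r|^2}$. By Hölder continuity, this probability is at least $c\rho_{r,t}(q,p)^{1+8d}$. This proves the pointwise bound.

(b) By Girsanov's theorem and Hölder's inequality, a ball of small radius $h$ around $(q,p)$ has probability at least $c(a,\bar p)h^{2da}$ for every $a>1$. Choose $2d(a-1)=1/8$. Then $\rho_{r,t}(q,p)\ge ch^{1/8}-Ch^{1/4}$, which is positive for a small fixed $h$.

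(c) Part (b) and the linear friction give the minorization and drift conditions of Harris's theorem [14]. The process with force $\beta_0$ thus converges to a unique invariant law in total variation, uniformly over compact sets of initial states. The properties of $\mu_0$ follow from (a) and (b).

Under the stated conditions, the laws of $X_{t-\ell}$ are uniformly tight. By Girsanov's theorem and Pinsker's inequality, replacing $\beta$ by $\beta_0$ on $[t-\ell,t]$ changes the law of $X_t$ by at most $\sqrt\delta$ in total variation. Hence $\rho_{r,t}-\mu_0$ is arbitrarily small in $L^1$ for large $\ell$ and small $\delta$. The Hölder and Gaussian bounds make $(\rho_{r,t}-\mu_0)/\chi^2$ uniformly small as well. ∎

## Appendix B: The Gain of Half a Derivative

On the Fourier mode $k$, $\mathcal L$ acts as $\mathcal L_k\doteq ik\cdot p-p\cdot\nabla_p+\Delta_p$. Define

$$\Phi(y)\doteq\int_0^\infty e^{iuy-u^3/3}du,\qquad\Phi_k(p)\doteq\frac k{|k|}\,|k|^{1/6}\,\Phi'\Big(\frac{k\cdot p}{|k|^{2/3}}\Big).$$

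Plancherel's theorem gives $\int|\Phi'|^2=2\pi\int_0^\infty u^2e^{-2u^3/3}du=\pi$.

**Lemma 3.** *Let $\lambda\ge d+1$, $f\in H^{0.7}(\mathbb R^d)$ and $V=(\lambda-\mathcal L_k)^{-1}f$. Then*

$$\|V\|_{H^1}^2\le C\langle k\rangle^{-1}\|f\|_{H^{0.7}}^2 .$$

*As $|k|\to\infty$, the functions $|k|^{1/2}V$ and $|k|^{1/2}\nabla V-f\Phi_k$ tend to zero in $L^2$. So does $f(\Phi_{k+l}-\Phi_k)$ for each fixed $l$.*

*Proof.* Integration by parts gives

$$(\lambda-d/2)\|V\|_2^2+\|\nabla V\|_2^2=\operatorname{Re}(V,f). \tag{4}$$

Put $\xi_t=k+e^{-t}(\xi-k)$. The semigroup maps $e^{i\xi\cdot p}$ to $\exp(i\xi_t\cdot p-\int_0^t|\xi_u|^2du)$. Hence

$$(V,f)=(2\pi)^{-d}\int_0^\infty\!\!\int e^{-\lambda t-\int_0^t|\xi_u|^2du}\,\hat f(\xi)\overline{\hat f(\xi_t)}\,d\xi\,dt. \tag{5}$$

With $A(\xi)=\langle\xi\rangle^{1.4}|\hat f(\xi)|^2$, we have

$$2|\hat f(\xi)\hat f(\xi_t)|\le A(\xi)\langle\xi_t\rangle^{-1.4}+A(\xi_t)\langle\xi\rangle^{-1.4}.$$

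Substitute $a=e^{-t}$ in the first term. In the second, integrate in $\xi_t$, with Jacobian $e^{dt}$, and substitute $a=e^t$. This gives

$$|(V,f)|\le C\|f\|_{H^{0.7}}^2\,\sup_{y\in\mathbb R^d}\int_0^\infty\min(1,a^{-2})\,\langle k+ay\rangle^{-1.4}da .$$

The integral is at most $2$. For $|k|\ge1$, the region $a|y|\le|k|/2$ contributes $O(|k|^{-1.4})$. Elsewhere $\min(1,a^{-2})\le2|y|/|k|$, and $\int_{\mathbb R}\langle k+ay\rangle^{-1.4}da\le C/|y|$. This proves the bound.

The trace theorem gives $\|f\Phi_k\|_2\le C\|f\|_{H^{0.7}}$. It therefore suffices to prove each limit for a dense set of $f$. Convergence is then uniform on compact sets of $f$, so by rotation we may take $k=(\kappa,0,\dots,0)$ with $\kappa>0$.

Let $\hat f\in C_c^\infty$ and write $p=(p_1,p')$. Substituting $t=u/\kappa$ in (5) gives

$$\kappa\operatorname{Re}(V,f)\to\frac12\int_{\mathbb R}\!\int|f(p)|^2e^{iup_1}dp\,du=\pi\int|f(0,p')|^2dp'. \tag{6}$$

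Next, let $(\tilde q_t,\tilde p_t)$ be the unforced process in $\mathbb R^{2d}$ started at zero. Then

$$V(p)=\int_0^\infty e^{-\lambda t}\,\mathbb E\Big[e^{ik\cdot((1-e^{-t})p+\tilde q_t)}f(e^{-t}p+\tilde p_t)\Big]dt .$$

Put $\delta=\kappa^{-1/3}$ and $t=\delta^2u$. Given $\tilde p_t$, each coordinate of $\tilde q_t$ is Gaussian with variance at least $c\min(t^3,t)$. The integrand is thus bounded by $Ce^{-c\min(u^3,u)}$. Also $\operatorname{Var}(k\cdot\tilde q_t)\to2u^3/3$. Consequently,

$$\delta^{-2}V(\delta y,p')\to f(0,p')\Phi(y)$$

boundedly and pointwise.

The $y$-derivative of the left side has squared norm $\kappa\|\partial_1V\|_2^2$, so it converges weakly in $L^2$ to $f(0,p')\Phi'(y)$. The squared norm of this limit equals the entire limit in (6). By (4), the convergence is strong, and all the other terms in (4) are $o(1/\kappa)$. This proves the first two limits.

For the last limit, take $f\in C_c^\infty$. On its support, replacing $k$ by $k+l$ changes the argument of $\Phi'$ by a factor $1+o(1)$ and a shift $o(1)$. Dilations and translations are continuous on $L^2$. ∎

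Let $\mathcal H\doteq L^2_qH^1_p$, with dual $\mathcal H^*=L^2_qH^{-1}_p$. By (4), $\mathcal G_\lambda$ is bounded from $\mathcal H^*$ to $\mathcal H$, and has norm $O(\lambda^{-1/2})$ from $L^2$ to $\mathcal H$. By Lemma 3, it is also bounded from $H^{-1/2}_qH^{0.7}_p$ to $\mathcal H$. Fix a sufficiently large $\lambda$.

**Lemma 4.** *Let $h$ be bounded, $w=\mathcal G^\beta_\alpha h$ and $V_0=\mathcal G_\lambda(\chi h)$. There is a first-order operator $\mathcal B$ in $p$, with uniformly bounded coefficients, such that*

$$\|\chi w-V_0\|_{\mathcal H}\le C\big(\|\mathcal BV_0\|_{\mathcal H^*}+\|V_0\|_2\big). \tag{7}$$

*Moreover,*

$$\|\chi w\|_{\mathcal H}\le\begin{cases}C\|\chi h\|_2&\text{always},\\ C\|g\|_-&\text{if }h=g(q),\\ C\|v\|_\star\|g\|_-&\text{if }h=g(q)\cdot\nabla_pv.\end{cases} \tag{8}$$

*Proof.* Put $w_1=\mathcal G_\lambda^\beta h$ and $V_1=\chi w_1$. The functions $\nabla\chi/\chi$, $\Delta\chi/\chi$ and $p\cdot\nabla\chi/\chi$ are bounded. The product rule therefore gives $V_1=V_0+\mathcal G_\lambda\mathcal BV_1$, with $\mathcal B$ as stated and independent of $\lambda$. For large $\lambda$, the operator $\mathcal G_\lambda\mathcal B$ has norm at most $1/2$ on $\mathcal H$. Hence

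$$\|V_1-V_0\|_{\mathcal H}\le C\|\mathcal BV_0\|_{\mathcal H^*},\qquad\|\chi\mathcal G^\beta_\lambda h\|_{\mathcal H}\le C\|\chi h\|_2. \tag{9}$$

We claim that $\mathcal G_\alpha^\beta$ is bounded on $L^2(\chi^2dx)$. Times $t\le1$ contribute at most $e^\lambda\mathcal G_\lambda^\beta|h|$, which (9) controls. For $t\ge1$, Lemma 2(a) bounds the density of the image of $\chi^2dx$ under the transition kernel by

$$C\int\chi(p')^2e^{-c|p-e^{-t}p'|^2}dp'\le C'\chi(p)^2 .$$

Here we used that $e^{dt}\chi(e^ty)^2$ has bounded integral and is at most $|y|^{-2d}$. By Jensen's inequality, the semigroup is uniformly bounded on $L^2(\chi^2dx)$ for $t\ge1$. The claim follows.

Now $w_2=w-w_1$ satisfies

$$w_2=(\lambda-\alpha)\mathcal G_\alpha^\beta w_1=(\lambda-\alpha)\mathcal G_\lambda^\beta(w_1+w_2).$$

The claim and (9) give $\|\chi w_2\|_{\mathcal H}\le C\|V_1\|_2$, which proves (7). In particular $\|\chi w\|_{\mathcal H}\le C\|V_0\|_{\mathcal H}$, and the first two cases of (8) follow.

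For the third case, let $g_j$ be the Fourier part of $g$ with $2^j\le\langle k\rangle<2^{j+1}$. Let $v^{(j)}$ be a mollification of $v$ in $q$, at scale $2^{-j}$, with spectrum in $|k|\le2^{j-1}$. Then

$$g\cdot\nabla_pv=\sum_jg_j\cdot\nabla_pv^{(j)}+\operatorname{div}_p\sum_jg_j\,(v-v^{(j)}).$$

The $j$th term of the first sum has spectrum in $\langle k\rangle\asymp2^j$. Since $\chi\in H^1$ and $0.7<0.8$, we have $\sup_q\|\chi\nabla_pv^{(j)}(q,\cdot)\|_{H^{0.7}}\le C\|v\|_\star$. After multiplication by $\chi$, the first sum thus has squared $H_q^{-1/2}H_p^{0.7}$ norm at most

$$C\|v\|_\star^2\sum_j2^{-j}\|g_j\|_2^2\le C'\|v\|_\star^2\|g\|_-^2.$$

After multiplication by $\chi$, the divergence term has $\mathcal H^*$ norm at most

$$C\|v\|_\star\sum_j2^{-0.6j}\|g_j\|_2\le C'\|v\|_\star\|g\|_- .$$

These estimates bound $\|V_0\|_{\mathcal H}$. ∎

**Proof of (P1).** Put $g=b'-b$ and $w=v_{b'}-v_b$. Subtracting the two equations (2) gives

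$$w=\mathcal G_\alpha^\beta(g\cdot\nabla_pv_b),\qquad\beta=b'+F\int_0^1\sigma\big(c_b+u(c_{b'}-c_b)\big)du. \tag{10}$$

Apply (8). ∎

**Linearization.** Lemma 1 and (10) give $\|v_{b'}-v_b\|_\star\le C\|b'-b\|_\infty$. They also show that $v_b$ has directional derivatives in $b$ in this norm, since $\beta$ converges uniformly as $b'\to b$. Define

$$J\doteq D\sigma(c_0),\qquad\Gamma g\doteq F^{\mathsf T}\nabla_p\mathcal G_\alpha^{\beta_0}(g\cdot\nabla_pv_0),\qquad Q(g)\doteq\frac12\int|J^{1/2}\Gamma g|^2\mu_0\,dx .$$

By (8), $Q(g)\le C\|\chi\Gamma g\|_2^2\le C'\|g\|_-^2$.

For $b,b'$ in the class, $w-\mathcal G_\alpha^{\beta_0}(g\cdot\nabla_pv_0)$ is the image under $\mathcal G_\alpha^{\beta_0}$ of $(\beta-\beta_0)\cdot\nabla_pw+g\cdot\nabla_p(v_b-v_0)$. Both $\|\beta-\beta_0\|_\infty$ and $\|v_b-v_0\|_\star$ are $O(\varepsilon)$. Hence (8) gives

$$\|\chi(c_{b'}-c_b-\Gamma g)\|_2\le C\varepsilon\|g\|_-. \tag{11}$$

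**Projections.** For $M\ge2$, let $D_M\doteq\ln M$ if $d=1$, and $D_M\doteq M^{d-1}$ otherwise. Splitting the Fourier series at $|k|=M$ gives

$$\|f\|_-^2\le C\big(D_M\|f\|_1^2+M^{-1}\|f\|_2^2\big). \tag{12}$$

An *$M$-projection* is an orthogonal projection $P$ on $L^2(\mathbb T)$ of rank $M^d$ with $\|f-Pf\|_2\le CM^{-1}\|f\|_{H^1}$. Cell averaging and wavelet projections are examples. By interpolation and duality,

$$\|f-Pf\|_2\le CM^{-1/2}\|f\|_{H^{1/2}},\qquad\|f-Pf\|_-\le CM^{-1/2}\|f-Pf\|_2. \tag{13}$$

If $(\psi_n)$ is an orthonormal basis of the range of $P$, then

$$\sum_n\|\psi_n\|_-^2=\sum_k\langle k\rangle^{-1}\|Pe_k\|_2^2\le CD_M.$$

For a smooth function $\varphi>0$ on $\mathbb T$ and a unit vector $z\in\mathbb R^d$, put $\mathcal T(P)\doteq\sum_nQ(\varphi\psi_nz)$.

**Lemma 5.** *If $d=1$, then $\mathcal T(P)=(K_\varphi+o(1))\ln M$ as $M\to\infty$, where*

$$K_\varphi\doteq\frac12\int\varphi(q)^2\,(c_0^{\mathsf T}Jc_0\,\mu_0)(q,0)\,dq .$$

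*If $d\ge2$, there is a $z$ for which $\mathcal T(P)\ge cM^{d-1}$ for all large $M$.*

*Proof.* Let $h_k=e_k\,z\cdot\nabla_p(\varphi v_0)$. We first show that

$$|k|^{1/2}\chi\nabla_p\mathcal G_\alpha^{\beta_0}h_k-\chi h_k\Phi_k\to0\quad\text{in }L^2. \tag{14}$$

By Lemma 1, (8) and the boundedness of $\|\chi\Phi_k\|_2$, we may replace $\varphi v_0$ by a Fejér mean. Apply Lemma 3 to its finitely many modes. For $V_0=\mathcal G_\lambda(\chi h_k)$, this gives

$$|k|^{1/2}V_0\to0,\qquad|k|^{1/2}\nabla_pV_0-\chi h_k\Phi_k\to0\quad\text{in }L^2 .$$

Thus $|k|^{1/2}\mathcal BV_0$ is bounded in $L^2$. Up to an error $o(1)$, it is supported in the slab $|k\cdot p|\le|k|^{5/6}$. The trace inequality gives $\|1_{\rm slab}f\|_2\le C|k|^{-1/12}\|f\|_{\mathcal H}$. Hence $|k|^{1/2}\mathcal BV_0\to0$ in $\mathcal H^*$, and (7) proves (14).

Since $\int|\Phi'|^2=\pi$, (14) implies $|k|Q(\varphi e_kz)-\mathfrak q(k/|k|)\to0$, where

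$$\mathfrak q(\omega)=\frac\pi{2L^d}\int_{\mathbb T}\int_{p\perp\omega}\varphi^2\,|z\cdot\nabla_pv_0|^2\,|J^{1/2}F^{\mathsf T}\omega|^2\,\mu_0\,dp\,dq .$$

For $d=1$, the inner integral means evaluation at $p=0$, and $\sum_{0<|k|\le N}|k|^{-1}\sim(L/\pi)\ln N$. Therefore $\sum_{|k|\le N}Q(\varphi e_kz)=(K_\varphi+o(1))\ln N$.

For $d\ge2$, note that $\nabla_pv_0\not\equiv0$. Otherwise (2) would make $p\cdot\nabla_qv_0$ bounded, so $v_0$ and then $R_0$ would be constant. Choose $z$ such that $z\cdot\nabla_pv_0\ne0$ on an open set. The directions orthogonal to some velocity in that set contain an open part of the sphere, so one of them satisfies $F^{\mathsf T}\omega\ne0$. The continuous function $\mathfrak q$ is therefore positive on an open set, and $\sum_{|k|\le N}Q(\varphi e_kz)\ge cN^{d-1}$ for large $N$.

It remains to pass from Fourier sums to $P$. Write $Q(\varphi fz)=\|\mathcal Af\|^2$, so that $\|\mathcal Af\|\le C\|f\|_-$ and $\mathcal T(P)=\|\mathcal AP\|_{\rm HS}^2$ in the Hilbert–Schmidt norm. Let $\Pi_N$ project onto the frequencies $|k|\le N$. By (13), $\|\mathcal A(I-P)e_k\|\le CM^{-3/2}\langle k\rangle$. Hence

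$$\|\mathcal AP\|_{\rm HS}\ge\|\mathcal AP\Pi_N\|_{\rm HS}\ge\|\mathcal A\Pi_N\|_{\rm HS}-CN^{(d-1)/2}(N/M)^{3/2}.$$

Take $N=M$ if $d=1$, and take $N$ to be a small multiple of $M$ otherwise. For $d=1$, the matching upper bound is

$$\|\mathcal AP\|_{\rm HS}\le\|\mathcal A\Pi_M\|_{\rm HS}+\|\mathcal A(I-\Pi_M)\|\,\|P\|_{\rm HS}\le\|\mathcal A\Pi_M\|_{\rm HS}+C.\qquad∎$$

## Appendix C: Upper Bounds

Apply Itô's formula to $\mathcal G_\alpha f$ for a bounded function $f(q)$. Bounding each term by (8) and Lemma 2(a) shows that every forced process satisfies

$$\mathbb E\big[O_n(f)^2\,\big|\,\mathcal F_{n-1}\big]\le C\langle p_{n-1}\rangle^{2d}\|f\|_-^2,\qquad O_n(f)\doteq\int_n^{n+1}f(q_r)\,dr,\quad n\ge1. \tag{15}$$

Choose $\bar p_\eta$ so that, with probability at least $1-C/t$, at most $\eta t$ integers $n\le t$ have $|p_n|>\bar p_\eta$. This is possible by Chebyshev's inequality for the empirical second moment of the Ornstein–Uhlenbeck process. We use the following condition.

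**(H)** There is an integer $\ell\ge1$ such that, whenever $|p_r|\le\bar p_\eta$ and $\ell\le u-r\le\ell+1$, the conditional density of $q_u$ given $\mathcal F_r$ is at least $\underline\rho/(1-2\eta)$.

**Lemma 6.** *Assume (H), and put $g=b-b_0$. At all large update times $t$, we have $\hat g-g=\sum_jN_j1_{I_j}+E$. All coordinates of the vectors $N_j$ are centered and mutually uncorrelated, those of $N_j$ have variance at most $2/n_j$, and*

$$\mathbb E\|E\|_-^2\le C(\eta,\ell,\underline\rho)\,\varepsilon^2D_M/t .$$

*Proof.* Take $N_j=\sqrt2\,n_j^{-1}\int_1^{t\wedge\tau_j}1_{I_j}(q_r)\,dW_r$. The cells are disjoint, so Itô's isometry gives the claims about $N_j$.

Let $P$ be cell averaging, $\bar g_j$ the mean of $g$ on $I_j$, and $f_j=(g-\bar g_j)1_{I_j}$. Then $|f_j|\le C\varepsilon M^{-s}$, and $E=(Pg-g)+\sum_jE_j1_{I_j}$ with

$$|E_j|\le\frac1{n_j}\sup_{1\le r\le t}\Big|\int_1^rf_j(q_u)\,du\Big|+\varepsilon1_{\{\tau_j>t\}}. \tag{16}$$

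Note that $n_j\ge ctM^{-d}$ and $M^{-1-2s}\le CD_M/t$. By (13), $\|Pg-g\|_-^2\le C\varepsilon^2M^{-1-2s}$. We bound the rest of $E$ in $L^2$, one coordinate at a time.

By (15) and duality, $\mathbb E[O_n(f)\mid\mathcal F_{n-1}]=(\rho_n,f)$ for a random function $\rho_n$ with $\mathbb E\|\rho_n\|_{H^{1/2}}^2\le C$. The supremum in (16) is at most

$$\sum_{n\le t}|(\rho_n,f_j)|+\max_{n'\le t}\Big|\sum_{n\le n'}\big(O_n(f_j)-(\rho_n,f_j)\big)\Big|+C\varepsilon\max_{n\le t}O_n(1_{I_j}).$$

In the middle term, the even and odd indices each give a martingale. Use Doob's inequality for this term, and bound the squared maximum in the last term by the sum of squares. By (12) and (15), both terms have second moment at most $C\varepsilon^2tM^{-2d}D_M$. After division by $n_j^2$, this is at most $C\varepsilon^2D_M/t$.

For the first term, $(\rho_n,f_j)=(\rho_n-P\rho_n,f_j)$. The supports of the $f_j$ are disjoint, so (13) gives

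$$\sum_j\mathbb E\Big(\sum_{n\le t}|(\rho_n,f_j)|\Big)^2\le Ct^2M^{-1}\cdot\varepsilon^2M^{-d-2s}.$$

Multiplication by $|I_j|/n_j^2\le CM^d/t^2$ yields $C\varepsilon^2M^{-1-2s}$.

Finally, (H) implies that for large $t$, with probability at least $1-C/t$,

$$\sum_{\ell\le n\le t-1}\mathbb E[O_n(1_{I_j})\mid\mathcal F_{n-\ell}]\ge(1+\eta/2)n_j.$$

The differences between the $O_n(1_{I_j})$ and these conditional means are uncorrelated at distances greater than $\ell$. By (12), (15) and Chebyshev's inequality, $\mathbb P(\tau_j>t)\le CD_M/t$. ∎

By (12), the noise satisfies

$$\mathbb E\Big\|\sum_jN_j1_{I_j}\Big\|_-^2\le\frac{C\,D_M}{t\,\min\underline\rho}. \tag{17}$$

**Proof of (P2).** By Lemma 2(b), (H) holds with $\ell=1$ and a small constant $\underline\rho$. Projection onto the class does not increase the error. Lemma 6 and (17) therefore give $\mathbb E\|\hat b_i-b\|_-^2\le CD_M/t_i$.

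The loss from using the policy of another force is

$$-a_b(x,\pi_{b'}(x))=S^*(c_b)-S^*(c_{b'})-\sigma(c_{b'})\cdot(c_b-c_{b'})\le C|c_{b'}-c_b|^2. \tag{18}$$

By Lemma 2(a) and (P1), the expected loss at a time $t_i+u<t_{i+1}$ with $u\ge1$ is at most

$$C\,\mathbb E\big[\langle e^{-u}p_{t_i}\rangle^{2d}\|\hat b_i-b\|_-^2\big]\le CD_M/t_i+Ce^{-u}.$$

The last step uses that $\|\hat b_i-b\|_-$ is bounded. Each epoch thus costs at most $C(1+D_M)$, where $M\asymp t_i^{1/(d+2s)}$. Summing over the epochs proves (P2). ∎

**Proof of the upper bound in Theorem 2.** Fix a small $\eta$, and choose a smooth $\underline\rho$ with $(1-4\eta)\bar\mu_0\le\underline\rho\le(1-3\eta)\bar\mu_0$. Run Algorithm 1 with the squared norm $Q_\eta\doteq Q+\eta\|\cdot\|_-^2$.

The applied force is always within $C\varepsilon$ of $\beta_0$. For small $\varepsilon$, Lemma 2(c) therefore gives (H).

Put $\varphi=\underline\rho^{-1/2}$. On $I_j$, we have $n_j^{-1/2}=(t|I_j|)^{-1/2}(\varphi+O(1/M))$. Lemma 5 gives

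$$\mathbb EQ\Big(\sum_jN_j1_{I_j}\Big)\le\sum_j\frac2{n_j}Q(1_{I_j})=\frac{(2K_\varphi+o(1))\ln M}t .$$

Also $K_\varphi\le K(b_0)/(1-4\eta)$. Combining this with (17) and Lemma 6, for sufficiently small $\varepsilon$ and large $i$,

$$\mathbb EQ_\eta(\hat b_i-b)\le\big(2K(b_0)+C\eta\big)\frac{\ln t_i}{(1+2s)t_i}, \tag{19}$$

with $C$ independent of $\eta$.

Suppose a density $\rho$ satisfies $|\rho-\mu_0|\le\eta'\chi^2$. Taylor expansion of (18), together with (P1) and (11), gives

$$-\int a_b(x,\pi_{b'}(x))\rho(x)\,dx\le Q(b'-b)+C(\varepsilon+\eta')\|b'-b\|_-^2 .$$

This is at most $Q_\eta(b'-b)$ when $\eta'$ and $\varepsilon$ are small.

By Lemma 2(c), there is an $\ell'$ such that, for small $\varepsilon$ and $u\ge\ell'$, the density $\rho_{t_i,t_i+u}$ satisfies this condition except with probability $Ce^{\ell'-u}$. Since the loss is bounded, epoch $i$ costs at most $\eta t_i\,\mathbb EQ_\eta(\hat b_i-b)+O(1)$. Summing (19) gives

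$$\limsup_{T\to\infty}\frac{\mathcal M_\varepsilon(T)}{\ln^2T}\le\frac{\eta}{\ln(1+\eta)}\cdot\frac{K(b_0)+C\eta}{1+2s}$$

for all sufficiently small $\varepsilon$. Let $\eta\to0$. ∎

## Appendix D: Lower Bounds

We prove (P3) and the lower bound in Theorem 2 together. Since $\mathcal M_\varepsilon$ increases with $\varepsilon$, we may decrease $\varepsilon$ freely.

If $d=1$, we may assume $K(b_0)>0$. Choose a smooth $\varphi>0$ with $\varphi^2\bar\mu_0\le1$ and $K_\varphi$ arbitrarily close to $K(b_0)$, and set $z=1$. If $d\ge2$, choose a constant $\varphi>0$ with $\varphi^2\bar\mu_0\le1$, and take $z$ from Lemma 5.

Next fix a small $\eta>0$. Choose $\bar p$ such that $\mathbb P(|p_t|>\bar p)\le\eta^4/2$ for all $t$ and all forced processes from our initial state. Take $\ell,\delta$ from Lemma 2(c). Then take $\varepsilon$ small, and finally $T$ large. Constants $C$ below may depend on $\varphi$, but not on $\eta$ or $\varepsilon$.

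**Step 1: the prior.** Use periodized compactly supported $C^1$ orthonormal wavelets $\psi_n$ [13]. At level $j$, they have bounded overlap, size $O(2^{jd/2})$ and Lipschitz constant $O(2^{j(1+d/2)})$. For dyadic $M$, the first $M^d$ of them define an $M$-projection $P$. Its kernel satisfies $\|P(q,\cdot)\|_1\le C$ and $\|P(q,\cdot)\|_2^2\le CM^d$.

Put $g_n=\varphi\psi_nz$ and $b_\theta=b_0+\sum_{n\le M(T)^d}\theta_ng_n$. The coordinates $\theta_n$ are independent, with density $w_n^{-1}\cos^2(\pi\theta_n/2w_n)$ on $[-w_n,w_n]$. This density has Fisher information $\pi^2/w_n^2$. We choose the widths $w_n$, the dyadic resolution $M(t)$ and a starting time $T_0$ as follows.

- For $d=1$, take $w_n=c_\eta\varepsilon2^{-j(s+1/2+\eta)}$ at level $j$, $M(t)\asymp t^{1/(1+2s+3\eta)}$, and $T_0=T^\eta$.
- For $d\ge2$, take $M(t)=M\asymp c_1T^{1/(d+2s)}$, $w_n=c\varepsilon M^{-s-d/2}$, and $T_0=T/2$.

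With $c_\eta$ and $c$ small, summation over the levels gives $\|b_\theta-b_0\|_{(s)}\le\varepsilon$. With $c_1$ small and $T$ large, every $t\in[T_0,T]$ satisfies

$$\max_{n\le M(t)^d}w_n^{-2}\le\eta t,\qquad e^\ell M(t)^d\le\eta t. \tag{20}$$

Fix any learner. Expectations now include the prior. We use the subscript $\theta$ in place of $b_\theta$, and write $\overline{\rm Reg}$ for the prior average of the regret at $T$. We may assume $\overline{\rm Reg}\le\ln^3T$ if $d=1$, and $\overline{\rm Reg}\le T^{1-1/(2d)}$ if $d\ge2$, since otherwise the desired bound holds. In both cases $\overline{\rm Reg}\le T_0T^{-2\kappa}$ for some $\kappa>0$.

**Step 2: the state density is usually close to $\mu_0$.** Strong convexity gives $-a_\theta(x,u)\ge c|u-\pi_\theta(x)|^2$. Call $t\in[\ell,T]$ *good* if

$$\mathbb E\int_{t-\ell}^t|U_r-\pi_\theta(X_r)|^2dr\le T^{-\kappa}.$$

The remaining times have total length $o(T_0)$.

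Let $\rho^t$ be the density of $X_t$ given $\theta$ and $\mathcal F_{t-\ell}$. The applied force satisfies $|\beta_r-\beta_0(X_r)|\le C\varepsilon+C|U_r-\pi_\theta(X_r)|$. At a good time, Markov's inequality shows that Lemma 2(c) applies except with probability $\eta^4$. On the exceptional event we use Lemma 2(a). Thus, for a random variable $\Xi_t$,

$$|\rho^t-\mu_0|\le\Xi_t\chi^2,\qquad\mathbb E\,\Xi_t^2\le C\eta^2\ \text{ at good times}, \tag{21}$$

and $\mathbb E\,\Xi_t^2\le C$ at all times $t\ge\ell$.

**Step 3: an information inequality.** Fix a good $t\ge T_0$. Write $M=M(t)$ and $\mathcal T=\mathcal T(P)$, and let all sums run over $n\le M^d$. Lemma 5 gives $\mathcal T\ge cD_M$. Also $\sum_n\|g_n\|_-^2\le CD_M$.

Set $\tilde U=U_t$ if $|U_t-\pi_0(X_t)|\le\sqrt\varepsilon$, and $\tilde U=\pi_0(X_t)$ otherwise. Put $e=\tilde U-\pi_\theta(X_t)$. For small $\varepsilon$,

$$-a_\theta(X_t,U_t)\ge\tfrac12(1-\eta)\,e^{\mathsf T}J(X_t)^{-1}e. \tag{22}$$

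In the first case this follows from Taylor's formula and $D^2S(\sigma(c))=D\sigma(c)^{-1}$. In the second case the left side is at least $c\varepsilon$, while $|e|^2\le C\varepsilon^2$.

Let $Z_n$ be the $\theta_n$-derivative of the logarithm of the prior density times the likelihood up to time $t$. By Girsanov's theorem, $Z_n=Z_n^{(0)}+Z_n^{(1)}+Z_n^{(2)}$, where $Z^{(0)}_n$ is the prior score and

$$Z_n^{(1)}=\frac1{\sqrt2}\int_0^{t-\ell}g_n(q_r)\cdot dW_r,\qquad Z_n^{(2)}=\frac1{\sqrt2}\int_{t-\ell}^tg_n(q_r)\cdot dW_r .$$

Define $y=\sum_nZ_n\,\Gamma g_n(X_t)$, with the corresponding parts $y^{(0)},y^{(1)},y^{(2)}$.

Both $\tilde U$ and $\Gamma g_n(X_t)$ are functions of the observations and the seed alone. Integration by parts in each $\theta_n$ therefore gives

$$\mathbb E[y\cdot e]=\sum_n\mathbb E\big[\Gamma g_n(X_t)\cdot\partial_{\theta_n}\pi_\theta(X_t)\big].$$

By (11), $\|\chi(\partial_{\theta_n}\pi_\theta-J\Gamma g_n)\|_2\le C\varepsilon\|g_n\|_-$. With (21) and $\varepsilon\le\eta$, we obtain

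$$\mathbb E[y\cdot e]\ge2\mathcal T-C\eta D_M. \tag{23}$$

**Step 4: the second moment of $y$.**

*The prior part.* The prior scores are independent and centered. Given $\theta$, the density of $X_t$ is at most $C\chi^2$. Hence (20) gives $\mathbb E|y^{(0)}|^2\le C\eta tD_M$.

*The distant past.* For $f$ in the range of $P$, we have $\|f\|_\infty^2\le CM^d\|f\|_2^2$. Use this bound before time $\ell$, and (21) afterwards. Since $\varphi^2\bar\mu_0\le1$,

$$\mathbb E\int_0^t(\varphi f)(q_r)^2dr\le(1+C\eta)\,t\,\|f\|_2^2 .$$

The covariance matrix of $Z^{(1)}$ is thus at most $\frac t2(1+C\eta)I$. So $\Psi\doteq\sum_nZ_n^{(1)}g_n$ satisfies $2\mathbb EQ(\Psi)\le(1+C\eta)t\mathcal T$.

Moreover, $\Psi$ is the terminal value of an $H^{-1/2}$-valued martingale. By (12), its quadratic variation grows at rate at most $C\sup_q\|P(q,\cdot)\|_-^2\le CD_M$. The Burkholder–Davis–Gundy inequality gives $\mathbb E\|\Psi\|_-^4\le C(tD_M)^2$. Conditioning at time $t-\ell$ and using (21),

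$$\mathbb E|J^{1/2}y^{(1)}|^2\le2\mathbb EQ(\Psi)+C\,\mathbb E\big[\Xi_t\|\Psi\|_-^2\big]\le t(\mathcal T+C\eta D_M).$$

*The recent past.* Let $A=\sum_n|\Gamma g_n|^2$, so that $\int A\chi^2\le CD_M$. For any signs $\epsilon_n=\pm1$, we have $|\sum_n\epsilon_ng_n|\le C_1M^{d/2}$. Hence

$$\zeta\doteq(C_1M^{d/2})^{-1}\sum_n\epsilon_nZ_n^{(2)}$$

is a stochastic integral over an interval of length $\ell$, with integrand bounded by $1$.

Now $\zeta^2\le e^\zeta+e^{-\zeta}$. Each exponential is at most $e^{\ell/2}$ times a Girsanov density that changes the force by at most $\sqrt2$. Under either changed measure, $X$ is still a forced process. Lemma 2(a) therefore gives $\mathbb E[A(X_t)\zeta^2]\le Ce^{\ell/2}D_M$. Averaging over the signs and using (20),

$$\mathbb E|y^{(2)}|^2\le\mathbb E\Big[A(X_t)\sum_n(Z_n^{(2)})^2\Big]\le Ce^{\ell/2}M^dD_M\le C\eta tD_M .$$

Together, the three parts give

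$$\mathbb E|J^{1/2}y|^2\le(1+C\sqrt\eta)\,t\,\mathcal T. \tag{24}$$

**Step 5: conclusion.** By (22)–(24) and the Cauchy–Schwarz inequality, every good $t\ge T_0$ satisfies

$$-\mathbb E\,a_\theta(X_t,U_t)\ge(1-C\sqrt\eta)\,\frac{2\mathcal T}t .$$

We integrate over $[T_0,T]$. The omitted times have length $o(T_0)$ and do not affect the leading term.

For $d\ge2$, Lemma 5 gives $\overline{\rm Reg}\ge cM^{d-1}$, which proves (P3). For $d=1$, it gives

$$\overline{\rm Reg}\ge\Big(\frac{(1-C\sqrt\eta)(1-\eta^2)K_\varphi}{1+2s+3\eta}-o(1)\Big)\ln^2T .$$

All estimates are uniform over learners. Let $\eta\to0$, and then let $K_\varphi\to K(b_0)$. This completes the proof of Theorem 2. ∎

## Appendix E: Proof of Theorem 3

Consider the Banach space of bounded continuous functions with bounded continuous $p$-derivative. For fixed $\lambda$, the map

$$(\alpha,v)\mapsto v-\mathcal G_\lambda\big(b_0\,\partial_pv+R_0+S^*(F^{\mathsf T}\partial_pv)+(\lambda-\alpha)v\big)$$

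is real analytic on this space. Its derivative in $v$ at $v_0$ is invertible: by Lemma 1, the inverse sends $f$ to $f+\mathcal G_\alpha^{\beta_0}(\beta_0\,\partial_pf+(\lambda-\alpha)f)$. The analytic implicit function theorem and uniqueness show that $\alpha\mapsto\partial_pv_0(q,0)$ is analytic on $(0,\infty)$ for each $q$.

We next let $\alpha\to\infty$. Equation (2) gives

$$v_0=S^*(0)/\alpha+\mathcal G_\alpha R_0+\mathcal G_\alpha(\beta\,\partial_pv_0)$$

for some $\beta$ with $|\beta|\le B$. Hence

$$\|\partial_pv_0-\partial_p\mathcal G_\alpha R_0\|_\infty\le C\alpha^{-1/2}\|\partial_pv_0\|_\infty,$$

with $C$ independent of $\alpha\ge1$. On the other hand,

$$\partial_p\mathcal G_\alpha R_0=\int_0^\infty e^{-\alpha t}(1-e^{-t})\,e^{t\mathcal L}R_0'\,dt$$

is $O(\alpha^{-2})$ uniformly, and $\alpha^2\partial_p\mathcal G_\alpha R_0(q,0)\to R_0'(q)$. It follows that $\alpha^2\partial_pv_0(q,0)\to R_0'(q)$.

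Choose $q$ with $R_0'(q)\ne0$. The analytic function $\alpha\mapsto\partial_pv_0(q,0)$ is not identically zero, so its zeros are discrete. For every other $\alpha$, the integrand in (3) is continuous, nonnegative, and positive at $q$. Thus $K(b_0)>0$. The order $\Theta(\ln^2T)$ follows from (P2) and Theorem 2. ∎

## References

[1] S. Ankirchner, S. Christensen, J. Kallsen, P. Le Borne, and S. Perko. Learning to steer with Brownian noise. arXiv:2410.03221, 2024.

[2] M. Basei, X. Guo, A. Hu, and Y. Zhang. Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. *Journal of Machine Learning Research*, 23, 2022.

[3] J. Blanchet, L. Hao, and R. Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.

[4] J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Annales Scientifiques de l'École Normale Supérieure*, 14:209–246, 1981.

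[5] F. Bouchut. Hypoelliptic regularity in kinetic equations. *Journal de Mathématiques Pures et Appliquées*, 81:1135–1159, 2002.

[6] L. Croissant, M. Abeille, and B. Bouchard. Near-continuous time reinforcement learning for continuous state-action spaces. arXiv:2309.02815, 2023.

[7] K. Doya. Reinforcement learning in continuous time and space. *Neural Computation*, 12(1):219–245, 2000.

[8] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[9] F. Golse, P.-L. Lions, B. Perthame, and R. Sentis. Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis*, 76:110–125, 1988.

[10] H. Jin, R. Xu, and Y. Yang. Adaptive partitioning and learning for stochastic control of diffusion processes. arXiv:2512.14991, 2025.

[11] J. Y. Lee and R. S. Sutton. Policy iteration for discounted reinforcement learning problems in continuous time and space. 2017. Extended version: arXiv:1705.03520.

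[12] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes II: Applications*. Second edition, Springer, 2001.

[13] Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

[14] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Second edition, Cambridge University Press, 2009.

[15] W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.

[16] W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

[17] M. Sköld and O. Hössjer. On the asymptotic variance of the continuous-time kernel density estimator. *Statistics & Probability Letters*, 44:97–106, 1999.

[18] I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.
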